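# On the Cost of Symmetric Copies of a Linear Function: Almost Linear Lower Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Takai, Sannai and Cordonnier proposed to measure a piecewise linear function by the number of its linear pieces up to Euclidean transformations, so that symmetric copies are counted once. For reflection groups, folding supports this convention: in fixed dimension, $N$ copies cost $O(\log N)$ units. We show that other finite groups behave in the opposite way. For every $\varepsilon>0$, there are explicit convex functions in a fixed dimension whose $N$ linear pieces form a single orbit, but which need $N^{1-\varepsilon}$ units in every ReLU network whose linear programming relaxation is exact. This class has no depth restriction and contains the usual folding networks for convex functions. For unrestricted networks, we rule out polylogarithmic size for nonconvex functions unconditionally, and for our convex functions under a complexity assumption. The proof also gives polytopes of fixed dimension with $N$ vertices and extension complexity at least $N^{1-\varepsilon}$, and shows that the cut polytope has extension complexity $2^{n-o(n)}$.

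## 1 Introduction

A neural network with rectified linear units (ReLU) computes a piecewise linear function, and two hidden layers suffice to compute all such functions (Brunck et al., 2026). What remains to be understood is how many units a given function needs. The usual geometric indicator is the number $c^\#$ of linear regions. Deep networks can make it exponentially large by folding the input space (Montúfar et al., 2014; Telgarsky, 2016).

Takai et al. (2021) observed that $c^\#$ overrates symmetric functions. They introduced the number $c^\sim$ of linear pieces up to Euclidean transformations and used it to separate permutation-invariant models from fully connected ones. Behind this definition lies the principle that a symmetric copy of a piece adds almost nothing to the complexity of a function.

For reflections, this principle is known to hold (Ben-Tal and Nemirovski, 2001; Kaibel and Pashkovich, 2011; see also Corlay et al., 2019). Shallow networks point in the same direction, because a finite hyperplane arrangement with congruent regions is a reflection arrangement (arXiv:2612.44099). It is therefore natural to ask whether the principle holds for every symmetry.

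> Fix the input dimension. If the linear pieces of $f$ form boundedly many orbits under a finite group $G$ of isometries, can $f$ be computed with $(\log|G|)^{O(1)}$ units?

Our main contribution is a negative answer that is almost as strong as possible (Theorem 1). We construct convex functions on $\mathbb R^{2r(r+1)}$ with $c^\sim=1$ and $c^\#=N$ for which every *tight* network has at least $N^{1-3/r-o(1)}$ units. Listing the pieces one by one takes $N-1$ units. A network is tight if relaxing each ReLU to two linear inequalities and minimizing the output does not change the function. The bound holds for every linear program that computes the function, whether or not it comes from a network.

Tightness is a real restriction, and our results without it are weaker. Section 4 gives an unconditional bound $\Omega(N^{1/3})$ for some nonconvex functions with five orbits of pieces, and a conditional superpolylogarithmic bound for our convex functions.

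Theorem 1 is also a statement about the extension complexity of polytopes, whose connection with neural networks was developed by Hertrich and Loho (2024). In fixed dimension, generic polytopes with $N$ vertices have extension complexity $\Omega(\sqrt N)$ (Fiorini et al., 2012; Padrol, 2016). Kwan et al. (2022) showed that $\sqrt N$ is the correct order for random polytopes, and obtained $N^{1-o(1)}$ in a dimension growing with $N$. To our knowledge, no exponent above $1/2$ was known in any fixed dimension. Our exponents approach $1$, and our polytopes are explicit and vertex-transitive. For the cut polytope, the same proof raises the base $1.5$ in the lower bound of Kaibel and Weltge (2015) to the optimal base $2$ (Theorem 3).

The proof starts from the factorization theorem of Yannakakis (1991), with squares of affine functions as slacks, as in Fiorini et al. (2015). We then bound each rectangle of the factorization, in the spirit of Razborov (1992). Radon transforms and Fourier analysis of inner products have been used in communication complexity by Klartag and Regev (2011) and Hatami et al. (2020). The new ingredient is Proposition 2, which runs through boxes of all aspect ratios to find one on which both sides of a rectangle oscillate.

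## 2 Preliminaries and background

Let $K$ be the closed unit ball of $\mathbb R^d$. Functions are considered on $K$ unless stated otherwise. A *linear region* of a continuous piecewise linear function $f$ is the closure of a connected component of the interior of $\{f=\ell\}$, where $\ell$ is affine. The number of linear regions is $c^\#(f)$.

Following Takai et al. (2021), regions $D,D'$ are equivalent if some Euclidean transformation $\phi$ satisfies $\phi(D)=D'$ and $f\circ\phi=f$ on $D$. The number of classes is $c^\sim(f)$. If $f$ is invariant under $G\subset O(d)$, then $c^\sim(f)$ is at most the number of $G$-orbits of regions.

A ReLU network with $R$ units and input $w$ computes
$$h_i=\max\{0,\alpha_i(w,h_1,\dots,h_{i-1})\}\qquad(i=1,\dots,R)$$
and outputs $\beta(w,h)$, where the $\alpha_i$ and $\beta$ are affine. This allows any depth and any skip connections.

### 2.1 Tight networks and linear programs

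**Definition 1.** A network is *tight* if, for every input $w$, its output equals
$$\min\{\beta(w,h)\mid h_i\ge0,\ h_i\ge\alpha_i(w,h_1,\dots,h_{i-1})\text{ for all }i\}.$$
More generally, $\operatorname{lp}(f)$ is the least $R$ for which
$$f(w)=\min\{\beta(w,h)\mid (w,h)\in\mathcal Q\}\qquad(w\in K),$$
where $\beta$ is affine and $\mathcal Q$ is a polyhedron of any dimension, defined by $R$ inequalities and any number of equations.

A tight network for $f$ has at least $\operatorname{lp}(f)/2$ units.

**Example 1.** In an input convex network (Amos et al., 2017), all coefficients of the $h_i$ are nonnegative. By induction, every feasible $h$ dominates the true activations, so the network is tight. Repeated use of $\max\{g,\ell\}=\ell+\max\{0,g-\ell\}$ computes the maximum of $N$ affine functions in this way with $N-1$ units.

The reason for working with the larger class of tight networks is that it allows folding.

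**Example 2.** Let $g$ be computed by a network that is tight on $\mathbb R^d$, and let $\sigma$ be the reflection with unit normal $e$. Suppose that $g(\sigma w)\le g(w)$ whenever $\langle e,w\rangle\ge0$. Then
$$\max\{g(w),g(\sigma w)\}=g\big(w+2\max\{0,-\langle e,w\rangle\}\,e\big).$$
Since $g$ is convex, it is nondecreasing in the direction $e$ on that half-space. Hence the new network, which has one more unit, is again tight. Doubling an arc of vertices $j$ times gives the support function of the regular $2^j$-gon with $j$ units. This is the construction of Ben-Tal and Nemirovski (2001).

The *extension complexity* $\operatorname{xc}(\mathcal P)$ of a polytope $\mathcal P$ is the least number of facets of a polytope that projects onto $\mathcal P$. By linear programming duality, the support function $f$ of $\mathcal P$ satisfies $\operatorname{lp}(f)\le\operatorname{xc}(\mathcal P)$.

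Kaibel and Pashkovich (2011) extended Example 2 to all finite reflection groups $G\subset O(d)$: the convex hull of an orbit has extension complexity $O_d(\log|G|)$. A convex function with $q$ orbits of pieces under such a group therefore has $\operatorname{lp}(f)=O_d(q\log|G|)$.

### 2.2 Nonnegative factorizations

We use the following form of the theorem of Yannakakis (1991).

**Proposition 1.** *Let $\Theta$ be finite, let $\Phi\colon\Theta\to\mathbb R^d$, and put $f(w)=\max_\theta\langle w,\Phi(\theta)\rangle$. There are numbers $\mu_i(\theta)\ge0$ and measurable functions $\sigma_i\ge0$ on $\mathbb R^d$, for $1\le i\le\operatorname{lp}(f)+2d+1$, such that*
$$f(w)-\langle w,\Phi(\theta)\rangle=\sum_i\mu_i(\theta)\sigma_i(w).$$

*Proof.* Add the $2d$ inequalities $|w_j|\le d^{-1/2}$ to a smallest linear program for $f$. On the resulting polyhedron, the affine function $\beta(w,h)-\langle w,\Phi(\theta)\rangle$ is nonnegative. By Farkas' lemma, it agrees there with a nonnegative combination of the constant $1$ and the slacks of the inequalities.

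Evaluate this identity at the optimal solution $h(w)$ of least norm. This solution is semialgebraic in $w$, hence Borel measurable. We obtain the claim on the cube, and it extends to $\mathbb R^d$ by positive homogeneity. ∎

## 3 Functions with one equivalence class and almost maximal cost

### 3.1 The functions

Let $r\ge2$ and $M\ge3$, and put $\Theta=(\frac{2\pi}{M}\mathbb Z/2\pi\mathbb Z)^r$. Let $\Lambda\subset\mathbb Z^r$ consist of the $r(r+1)$ vectors $e_j$, $2e_j$ and $e_i\pm e_j$ $(i<j)$. For $d=2r(r+1)$, define
$$\Phi(\theta)=\big(\cos\langle\nu,\theta\rangle,\ \sin\langle\nu,\theta\rangle\big)_{\nu\in\Lambda}\in\mathbb R^d,\qquad f_{r,M}(w)=\max_{\theta\in\Theta}\langle w,\Phi(\theta)\rangle .$$
This is a max filter in the sense of Cahill et al. (2022). By the product-to-sum formulas, every polynomial of degree at most two in the $\cos\theta_j$ and $\sin\theta_j$ is an affine function of $\Phi(\theta)$.

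The points $\Phi(\theta)$ are distinct and lie on a sphere about the origin, so each gives one convex linear region. The group $\Theta$ rotates the coordinate planes of $\mathbb R^d$ and permutes these points transitively. Hence
$$c^\sim(f_{r,M})=1,\qquad c^\#(f_{r,M})=N:=M^r .$$

**Theorem 1.** *For every $r\ge2$ there is $c_r>0$ such that, for all sufficiently large $M$,*
$$\operatorname{lp}(f_{r,M})\ \ge\ c_r\,\frac{M^{\kappa(r)}}{(\log M)^{r+1}},\qquad \kappa(r)=\max\Big\{\frac{r-1}{2},\ r-3\Big\}.$$
*In particular, every tight network for $f_{r,M}$, of any depth, has at least $N^{1-3/r-o(1)}$ units.*

### 3.2 Factorizations of the square of an affine function

Put $k=r-1$. In this subsection and Appendix A, $c$ and $C$ denote positive constants that depend only on $k$. For $(p,x)$ and $(a,y)$ in $[0,1]^k\times\mathbb R$, write
$$t=x+y+\langle p,a\rangle .$$
We think of $(p,x)$ as a point and of $(a,y)$ as a hyperplane, incident when $t=0$.

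The next inequality says that a product measure which avoids the incident pairs has very little mass near them. Its proof is in Appendix A.

**Proposition 2.** *Let $u,v\ge0$ be bounded measurable functions with bounded support in $[0,1]^k\times\mathbb R$, and put*
$$m(\tau)=\iint_{|t|\le\tau}u(p,x)\,v(a,y)\,dp\,dx\,da\,dy .$$
*There is $C_0=C_0(k)\ge1$ such that, for every integer $L\ge1$, $\eta=k2^{-L}$ and $\delta\ge\eta$,*
$$\frac{m(\delta)}{\delta}\le C_0L\left(\frac{m(2\eta)}{\eta}+\Big(\frac{\delta^2}{\eta}\Big)^{k/2}\|u\|_2\|v\|_2\right).$$

Let $\mathcal X=[0,1]^k\times[0,1]$ and $\mathcal Y=[0,1]^k\times[-k-2,1]$. For fixed $(p,x)\in\mathcal X$ and fixed $a$, the value $t$ covers $[-1,1]$ as $y$ varies. Therefore
$$\iint_{\mathcal X\times\mathcal Y,\ |t|\le\tau}g(t)=\int_{-\tau}^{\tau}g\qquad(0<\tau\le1).\tag{3.1}$$

**Theorem 2.** *Let $S=\sum_{i=1}^Ru_i(p,x)v_i(a,y)$ with measurable $u_i,v_i\ge0$. Suppose that $t^2\le S\le t^2+\varepsilon^2$ on $\mathcal X\times\mathcal Y$, where $\varepsilon>0$ is sufficiently small in terms of $k$. Then*
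$$R\ge c\,\frac{\varepsilon^{-\max\{k/2,\ k-2\}}}{(\log(1/\varepsilon))^{k+2}} .$$

*Proof.* Choose $L$ such that $\varepsilon\le\eta=k2^{-L}<2\varepsilon$, and put $\delta=\sqrt{240C_0L}\,\eta$. For small $\varepsilon$ we have $2\eta\le\delta\le1/2$.

We first replace the terms by rectangles. Discard the zero terms. Since $S$ is bounded, we can rescale the factors so that $\sup u_i=1$ and $\sup v_i\le C$. For each $i$ and all integers $j,j'$, give the rectangle
$$A\times B=\{2^{-j}\le u_i<2^{1-j}\}\times\{2^{-j'}\le v_i<2^{1-j'}\}$$
the weight $\lambda=2^{-j-j'}$. Summing over all these rectangles gives
$$S/4\le\sum\lambda\,\mathbf 1_{A\times B}\le S .$$

From now on, keep only the rectangles that meet $\{|t|\le\delta\}$. The upper inequality still holds everywhere, and the lower one holds on that set. Each remaining rectangle has $\lambda\le\delta^2+\varepsilon^2\le2\delta^2$. For fixed $i$, at most $b+C$ nonempty rectangles have weight $2^{-b}$. Hence
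$$\sum\lambda\le CR\,\delta^2\log(1/\delta)\le CRL^2\eta^2,\qquad \sum\lambda|A||B|\le\iint S\le C.\tag{3.2}$$

Apply Proposition 2 to $u=\mathbf 1_A$ and $v=\mathbf 1_B$, multiply by $\lambda$, and sum. By (3.1), the left-hand sides add up to at least $\delta^2/6$. Since $S\le5\eta^2$ on $\{|t|\le2\eta\}$, the terms $\lambda\, m(2\eta)/\eta$ add up to at most $20\eta^2$. With $\Sigma=\sum\lambda\sqrt{|A||B|}$, we obtain
$$\frac{\delta^2}{6}\le20C_0L\eta^2+C_0L\Big(\frac{\delta^2}{\eta}\Big)^{k/2}\Sigma .$$
The first term on the right equals $\delta^2/12$. Therefore
$$\Sigma\ge c\,\eta^2(L\eta)^{-k/2}.\tag{3.3}$$

We now bound $\Sigma$ from above in two ways. Since $|A||B|\le C$, (3.2) gives $\Sigma\le CRL^2\eta^2$. By the Cauchy–Schwarz inequality, (3.2) also gives $\Sigma^2\le CRL^2\eta^2$. Comparing each with (3.3) yields
$$R\ge c\,\eta^{-k/2}L^{-k/2-2}\qquad\text{and}\qquad R\ge c\,\eta^{2-k}L^{-k-2}.\qquad∎$$

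### 3.3 The lower bound for linear programs

**Proposition 3.** *Let $f,\Theta,\Phi$ be as in Proposition 1. Let $Z\subset\mathbb R$ be a finite set whose convex hull contains $[0,1]$ and whose consecutive elements differ by at most $\varepsilon$. Suppose that $\psi\colon\Theta\to\mathbb R^r$ satisfies:*

1. *$\psi(\Theta)\supset Z^r$;*
2. *every polynomial of degree at most two in $\psi(\theta)$ is an affine function of $\Phi(\theta)$.*

*If $\varepsilon$ is sufficiently small in terms of $r$, then*
$$\operatorname{lp}(f)+2d+2\ge c_r\,\varepsilon^{-\kappa(r)}(\log(1/\varepsilon))^{-r-1}.$$

*Proof.* For $(a,y)\in\mathcal Y$, let $t_{a,y}$ be the affine function $(p,x)\mapsto t$ on $\mathbb R^r$. By condition 2,
$$t_{a,y}(\psi(\theta))^2=b-\langle w,\Phi(\theta)\rangle=\big(b-f(w)\big)+\big(f(w)-\langle w,\Phi(\theta)\rangle\big),$$
where $b$ and $w$ can be chosen as polynomials in $(a,y)$. The first bracket is the minimum of the left-hand side over $\theta$. It is thus nonnegative and independent of $\theta$. Applying Proposition 1 to the second bracket gives
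$$t_{a,y}(\psi(\theta))^2=\sum_{i=1}^{R}\mu_i(\theta)\,v_i(a,y),\qquad R=\operatorname{lp}(f)+2d+2,\tag{3.4}$$
with nonnegative factors and measurable $v_i$.

Given $(p,x)\in\mathcal X$, round its coordinates independently to neighbouring elements of $Z$, with the probabilities that preserve their means. By condition 1, the rounded point is $\psi(\theta)$ for a random $\theta$, once we fix a preimage of each point of $Z^r$. Put $u_i(p,x)=\mathbb E\,\mu_i(\theta)$. Taking expectations in (3.4) gives
$$\sum_iu_iv_i=t^2+\operatorname{Var}t_{a,y}(\psi(\theta)).$$
The variance is at most $r\varepsilon^2$, because the linear coefficients of $t_{a,y}$ lie in $[0,1]$. Theorem 2, with $\sqrt r\,\varepsilon$ in place of $\varepsilon$, completes the proof. ∎

*Proof of Theorem 1.* Apply Proposition 3 with $\psi(\theta)=(\cos\theta_1,\dots,\cos\theta_r)$, $Z=\{\cos(2\pi j/M)\mid j\in\mathbb Z\}$ and $\varepsilon=2\pi/M$. ∎

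Theorem 1 also holds for linear programs that approximate $f_{r,M}$ within $M^{-2}$ on $K$. Indeed, replacing $\beta$ by $\beta+M^{-2}$ in the proof of Proposition 1 only adds a term between $0$ and $O_r(M^{-2})$ to the left-hand side of (3.4).

### 3.4 Comparison with known bounds

For the orbit of a reflection group, $\operatorname{lp}$ is logarithmic in $N$. For the abelian groups above, it is at least $N^{1/4-o(1)}$ in dimension $12$. In dimension $112$ it is at least $N^{4/7-o(1)}$, which exceeds the order $\sqrt N$ of a random polytope with no symmetry at all (Kwan et al., 2022).

The same phenomenon occurs for a familiar function in growing dimension. Let
$$g_n(w)=\max_{s\in\{\pm1\}^n}\sum_{i<j}w_{ij}s_is_j .$$
This is the support function of an affine copy of the cut polytope $\mathrm{CUT}_n$. The sign changes $w_{ij}\mapsto s_is_jw_{ij}$ permute its pieces transitively, so $c^\sim(g_n)=1$ and $c^\#(g_n)=2^{n-1}$.

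**Theorem 3.** *The following statements hold.*

1. *For every $\varepsilon>0$ there is a dimension containing vertex-transitive polytopes with an arbitrarily large number $N$ of vertices and extension complexity at least $N^{1-\varepsilon}$.*
2. *Both $\operatorname{lp}(g_n)$ and $\operatorname{xc}(\mathrm{CUT}_n)$ equal $2^{n-o(n)}$.*

*Proof.* For the first statement, take $\operatorname{conv}\Phi(\Theta)$ with $r>3/\varepsilon$ and apply Theorem 1.

For the second, fix $r\ge5$ and put $b=\lfloor(n-1)/r\rfloor$. Take $r$ disjoint blocks of $b$ bits from the $n-1$ bits $(1+s_is_n)/2$, $i<n$. Let $\psi_j(s)$ be the integer encoded by the $j$-th block, divided by $2^b-1$. Since $(s_is_n)(s_js_n)=s_is_j$, the conditions of Proposition 3 hold with $\varepsilon=1/(2^b-1)$. Thus
$$\liminf_{n\to\infty}\frac{\log_2\operatorname{lp}(g_n)}{n}\ge1-\frac3r .$$
Let $r\to\infty$ and use $\operatorname{lp}(g_n)\le\operatorname{xc}(\mathrm{CUT}_n)\le2^{n-1}$. ∎

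## 4 Unrestricted networks

We now drop the assumption of tightness. The answer to the question in Section 1 remains negative.

### 4.1 Nonconvex functions

A single nonconvex region can store much information in its shape, so a counting argument applies. The proof of the next statement is in Appendix B.

**Proposition 4.** *For every $N\ge3$ there is a continuous piecewise linear function on $\mathbb R^6$, invariant under a cyclic group of $N$ rotations, with at most $2N+3$ linear regions in at most five orbits, such that every ReLU network computing it has $\Omega(N^{1/3})$ units.*

### 4.2 Convex functions

The function $f_{r,M}$ is determined by one linear function and the group, so it has no such hidden information. Nevertheless, it is hard to compute already in dimension $12$.

**Theorem 4.** *Unless $\mathrm{NP}\subset\mathrm{P/poly}$, there is no constant $C$ such that, for all large $M$, the function $f_{2,M}$ is computed by a ReLU network with at most $(\log M)^C$ units and parameters of absolute value at most $2^{(\log M)^C}$.*

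*Proof.* Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $an_1^2+bn_2=c$ has a solution in nonnegative integers (Manders and Adleman, 1978). We encode this problem by a quartic polynomial, as in De Loera et al. (2006). Put
$$Q(X,Y,Z)=(c+1)(aX+bY-c)^2+aX+\frac{Z}{10c^2},\qquad q_0=Q(n_1^2,n_2,n_2^2).$$
A solution gives $q_0\le c+1/10$. If there is no solution, then $q_0\ge c+1$ on $\mathbb Z^2$: either $an_1^2+bn_2\ne c$, or $n_2<0$ and $an_1^2\ge c+1$.

Let $H\ge2$ be a power of two with $a,b,c\le H$, and let $M$ be a sufficiently large fixed power of $H$. Let $\lambda$ be the integer nearest to $M/2\pi$. For $\theta_j=2\pi n_j/M$ with $|n_j|\le M/2$, put
$$q(\theta)=Q\big(2\lambda^2(1-\cos\theta_1),\ \lambda\sin\theta_2,\ 2\lambda^2(1-\cos\theta_2)\big).$$
We have $2\lambda^2(1-\cos\theta_j)\ge n_j^2/10$. Hence, if $q$ or $q_0$ is at most $c+1$, then $|n_1|,|n_2|\le20H^2$. In that range, Taylor's formula gives $|q-q_0|\le H^{O(1)}/M\le1/10$. Therefore $\min q\le c+1/5$ if a solution exists, and $\min q\ge c+9/10$ otherwise.

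Write $q=q_*-\langle w,\Phi(\theta)\rangle$. Here $q_*$ and the entries of $w$ are efficiently computable rationals with $O(\log H)$ bits, and $\min q=q_*-f_{2,M}(w)$. By homogeneity, it suffices to evaluate $f_{2,M}$ at one point of $K$ within $M^{-O(1)}$.

Suppose that the stated networks exist. Rounding their parameters to $(\log M)^{O(1)}$ bits preserves this accuracy. The rounded network depends only on $H$, so it can be given as advice, and it can be evaluated in time $(\log H)^{O(1)}$. Thus $\mathrm{NP}\subset\mathrm{P/poly}$. ∎

## 5 Conclusion

We examined whether symmetric copies of a linear function can be left out when measuring complexity. In fixed dimension, copies made by reflections have logarithmic cost. Copies made by commuting rotations can cost a tight network almost as much as listing them all. Thus $c^\sim$, although it separates architectures, does not bound the cost of representation even up to factors polylogarithmic in $c^\#$.

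We have not proved an unconditional superpolylogarithmic bound for unrestricted networks computing $f_{r,M}$. We also leave open the exact exponent in Theorem 1 and the smallest dimension in which a single orbit can have polynomial cost.

## A Proof of Proposition 2

Suppose that $p$ and $a$ range over cubes whose side lengths have product $2^{-L}$. Then $t$ is, up to an error $\eta$, the difference of a function of $(p,x)$ and a function of $(a,y)$. This reduces $u$ and $v$ to two densities on the line. If both are close to polynomials, they overlap and contribute to $m(2\eta)$. Otherwise one of them oscillates. By changing the aspect ratio of the cubes, we find a pair in which both oscillate, and we then apply Plancherel's theorem to each.

### A.1 Smooth and rough windows

A *window* is an interval $[(j-2)\delta,(j+3)\delta]$ with $j\in\mathbb Z$. Each point lies in at most six windows. Any two points at distance at most $2\delta$ lie in a common window.

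Let $U\ge0$ be a bounded function on $\mathbb R$ with bounded support. We call a window $I$ *smooth for $U$* if some polynomial $q$ of degree less than $k$ satisfies
$$\|U-q\|_{L^1(I)}\le\gamma\|U\|_{L^1(I)},$$
and *rough for $U$* otherwise. The constant $\gamma$ is fixed by the following lemma.

**Lemma 1.** *There is $\gamma=\gamma(k)>0$ such that, if $I$ is smooth for both $U$ and $V$, then*
$$\int_IU\int_IV\le C\,\frac\delta\eta\iint_{I\times I,\ |\xi-\zeta|\le\eta}U(\xi)V(\zeta)\,d\xi\, d\zeta .$$

*Proof.* We may assume that both integrals on the left are positive. Rescale so that $I=[0,1]$ and both integrals equal $1$. Then $\eta$ becomes $\eta'=\eta/(5\delta)\le1/5$.

By the Remez inequality, there is $c_0=c_0(k)\in(0,1)$ such that every polynomial $q$ of degree less than $k$ with $\|q\|_{L^1(I)}\ge1/2$ satisfies $|q|\ge2c_0$ outside a set of measure $1/10$. Put $\gamma=c_0/10$. By Markov's inequality, the polynomial approximating $U$ satisfies $|U-q|\le c_0$ outside a set of measure $1/10$. Since $U\ge0$, it follows that $U\ge c_0$ outside a set of measure $1/5$. The same holds for $V$.

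For $|h|\le\eta'$, the set of $\xi$ with $\xi,\xi+h\in I$ and $U(\xi),V(\xi+h)\ge c_0$ therefore has measure at least $2/5$. Integrating over $h$ shows that the double integral is at least $4c_0^2\eta'/5$. ∎

With $\widehat U(\omega)=\int U(\xi)e^{-2\pi i\omega\xi}d\xi$, define
$$\mathcal E(U)=\int|\omega|^k|\widehat U(\omega)|^2d\omega,\qquad \rho(U)^2=\sum_{I\text{ rough for }U}\Big(\int_IU\Big)^2 .$$

**Lemma 2.** *We have $\rho(U)^2\le C\delta^{k+1}\mathcal E(U)$.*

*Proof.* Write $U=U_0+U_1$, where $\widehat U_0=\widehat U\,\mathbf 1_{|\omega|\le1/\delta}$. On a rough window $I$, compare $U$ with the Taylor polynomial of $U_0$ of degree $k-1$ at the left endpoint. This gives
$$\gamma\int_IU\le\|U_1\|_{L^1(I)}+C\delta^k\|U_0^{(k)}\|_{L^1(I)} .$$
Square, apply the Cauchy–Schwarz inequality, and sum over the rough windows. By Plancherel's theorem,
$$\rho(U)^2\le C\delta\big(\|U_1\|_2^2+\delta^{2k}\|U_0^{(k)}\|_2^2\big)\le C\delta\int\min\{1,|\delta\omega|^{2k}\}\,|\widehat U|^2d\omega .$$
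The minimum is at most $|\delta\omega|^k$. ∎

We also need the classical Plancherel formula for the Radon transform. For a bounded function $g$ with bounded support in $\mathbb R^k\times\mathbb R$, put
$$T_ag(\xi)=\int g(p,\xi-\langle p,a\rangle)\,dp .$$
Then $\widehat{T_ag}(\omega)=\widehat g(\omega a,\omega)$. The change of variables $a\mapsto\omega a$ gives
$$\int_{\mathbb R^k}\mathcal E(T_ag)\,da=\|g\|_2^2 .\tag{A.1}$$

### A.2 Boxes of all aspect ratios

Let $\mathcal D_\ell$ be the partition of $[0,1]^k$ into dyadic cubes of side $2^{-\ell}$. For $0\le\ell\le L$, a *box of level $\ell$* is a pair $Q=(P,B)\in\mathcal D_\ell\times\mathcal D_{L-\ell}$. A quadruple $(p,x,a,y)$ lies in $Q$ if $p\in P$ and $a\in B$. Write $u_P=u\mathbf 1_{P\times\mathbb R}$ and $v_B=v\mathbf 1_{B\times\mathbb R}$.

For each $B\in\mathcal D_{L-\ell}$, choose a point $a_B\in B$ at which the function $a\mapsto\sum_{P\in\mathcal D_\ell}\mathcal E(T_au_P)$ is at most its mean over $B$. For each $P\in\mathcal D_\ell$, choose $p_P\in P$ in the same way for the function $p\mapsto\sum_{B\in\mathcal D_{L-\ell}}\mathcal E(T_pv_B)$.

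On the box $Q=(P,B)$, put
$$\xi_Q=x+\langle p,a_B\rangle,\qquad \zeta_Q=-y-\langle p_P,a-a_B\rangle .$$
Then $\xi_Q$ depends only on $(p,x)$, and $\zeta_Q$ only on $(a,y)$. Moreover,
$$|t-(\xi_Q-\zeta_Q)|=|\langle p-p_P,a-a_B\rangle|\le k2^{-L}=\eta .\tag{A.2}$$

The images of the measures $u_P\,dp\,dx$ and $v_B\,da\,dy$ under $\xi_Q$ and $\zeta_Q$ have densities
$$U_Q=T_{a_B}u_P,\qquad V_Q(\zeta)=T_{p_P}v_B\big(\langle p_P,a_B\rangle-\zeta\big).$$
The functional $\mathcal E$ is invariant under translation and reflection. Hence Lemma 2, the choice of reference points, and (A.1) give
$$\begin{aligned}
\sum_{Q\text{ of level }\ell}\rho(U_Q)^2&\le C\delta^{k+1}2^{k(L-\ell)}\|u\|_2^2,\\
\sum_{Q\text{ of level }\ell}\rho(V_Q)^2&\le C\delta^{k+1}2^{k\ell}\|v\|_2^2 .
\end{aligned}\tag{A.3}$$

### A.3 Decomposition of the mass

In this subsection, all sets are subsets of $\{|t|\le\delta\}$, and "mass" refers to the measure with density $uv$.

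Each quadruple lies in one box $Q$ of level $\ell$. Let $E_\ell$ be the set of quadruples for which $\xi_Q$ lies in some window that is rough for $U_Q$. Define $F_\ell$ in the same way from $\zeta_Q$ and $V_Q$. The set $\{|t|\le\delta\}$ is covered by the following $2L+3$ sets:

1. the complement of $E_\ell\cup F_\ell$, for $0\le\ell\le L$;
2. $E_\ell\cap F_{\ell-1}$, for $1\le\ell\le L$;
3. $E_0$ and $F_L$.

Indeed, consider a quadruple in no set of type 1 or 3. It belongs to $E_L$ but not to $E_0$. If $\ell$ is the least index for which it belongs to $E_\ell$, then it belongs to $F_{\ell-1}$.

*Type 1.* By (A.2), $|\xi_Q-\zeta_Q|\le2\delta$. The two numbers therefore lie in a common window, which must be smooth for both $U_Q$ and $V_Q$. By Lemma 1, the bounded overlap of the windows, and (A.2) again, the mass is at most
$$\sum_Q\ \sum_{I\text{ smooth for both}}\int_IU_Q\int_IV_Q\ \le\ C\frac\delta\eta\sum_Q\iint_{|\xi-\zeta|\le\eta}U_QV_Q\ \le\ C\frac\delta\eta\,m(2\eta).$$

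*Type 2.* Fix $P\in\mathcal D_\ell$ and $B'\in\mathcal D_{L-\ell+1}$, and let $P'\supset P$ and $B\supset B'$ be their dyadic parents. For $p\in P$ and $a\in B'$, the boxes of levels $\ell$ and $\ell-1$ are $Q=(P,B)$ and $Q'=(P',B')$. Direct expansion gives
$$t=\xi_Q-\zeta_{Q'}+\langle p_{P'},a_{B'}-a_B\rangle+\langle p-p_{P'},a-a_B\rangle .$$
The third term is constant, and the fourth has absolute value at most $2\eta$. Thus $\xi_Q-\zeta_{Q'}$ stays in a fixed interval of length $6\delta$. Each window for $\xi_Q$ is therefore compatible with boundedly many windows for $\zeta_{Q'}$, and conversely.

Under the measure $u_Pv_{B'}$, the pair $(\xi_Q,\zeta_{Q'})$ has the product density $U_Q(\xi)V_{Q'}(\zeta)$. By the Cauchy–Schwarz inequality, this part of $E_\ell\cap F_{\ell-1}$ has mass at most $C\rho(U_Q)\rho(V_{Q'})$.

Each $Q$ and each $Q'$ arises from $2^k$ pairs $(P,B')$. Sum over these pairs and use the Cauchy–Schwarz inequality and (A.3). The mass of $E_\ell\cap F_{\ell-1}$ is at most
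$$C\delta^{k+1}2^{k(L-\ell)/2}\,2^{k(\ell-1)/2}\|u\|_2\|v\|_2\le C\delta\Big(\frac{\delta^2}\eta\Big)^{k/2}\|u\|_2\|v\|_2 .$$

*Type 3.* For a box $Q=(P,B)$ of level $0$, the cube $B$ has volume $2^{-kL}$. Two applications of the Cauchy–Schwarz inequality give, summing over all windows,
$$\sum_I\Big(\int_IV_Q\Big)^2\le C\delta\|V_Q\|_2^2\le C\delta\,2^{-kL}\|v_B\|_2^2 .$$
By (A.2), each rough window for $U_Q$ is again compatible with boundedly many windows for $V_Q$, and conversely. Together with (A.3), this bounds the mass of $E_0$ by
$$C\big(\delta^{k+1}2^{kL}\big)^{1/2}\big(\delta2^{-kL}\big)^{1/2}\|u\|_2\|v\|_2=C\delta^{1+k/2}\|u\|_2\|v\|_2 .$$
Since $\delta\ge\eta$, this is within the bound for type 2. The set $F_L$ is treated symmetrically.

Adding the bounds for the $2L+3$ sets and dividing by $\delta$ proves Proposition 2. ∎

## B Proof of Proposition 4

Write the input as $(z,z',s,s')\in\mathbb C^2\times\mathbb R^2$, and let $\zeta$ be the root of unity $\exp(2\pi\sqrt{-1}/N)$. For $i,j\in\mathbb Z/N$, put
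$$a_i=\operatorname{Re}(\zeta^{-i}z),\qquad b_j=\operatorname{Re}(\zeta^{-j}z').$$
Given $E\subset\mathbb Z/N$, form a graph whose vertices are the linear functions $a_i,b_j,s,s'$. Its edges are all pairs $\{a_i,s\}$, all pairs $\{b_j,s'\}$, and the pairs $\{a_i,b_j\}$ with $j-i\in E$. Define
$$f_E=\max\Big\{1,\ \max_{\{\ell,\ell'\}\text{ an edge}}\min\{\ell,\ell'\}\Big\}.$$
This function is invariant under $(z,z')\mapsto(\zeta z,\zeta z')$. The $2N+3$ affine functions involved form five orbits.

We check that each of them has at most one region. For a vertex $\ell$, let $O_\ell$ be the open set on which:

- $\ell>1$;
- some neighbour of $\ell$ exceeds $\ell$;
- every edge not containing $\ell$ has an endpoint below $\ell$.

Let $O_1$ be the open set on which every edge has an endpoint below $1$. Each of these sets is dense in the interior of the corresponding set $\{f_E=\ell\}$, because it contains all its points at which the $2N+3$ values are distinct. It therefore suffices to prove that they are connected.

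The set $O_1$ is star-shaped about the origin.

Within $O_s$, we can shrink $(z',s')$ to zero. This leaves the connected set $\{(z,s)\mid1<s<\max_ia_i(z)\}$.

Within $O_{a_i}$, first move $z$ along a segment to $a_i(z)\zeta^i$. The value $a_i$ is unchanged, every value below it stays below it, and at the end all other $a_{i'}$ are below it. Next raise $s$ above $a_i$, and then shrink $(z',s')$ to zero. We arrive in the convex set $\{(\lambda\zeta^i,0,s,0)\mid1<\lambda<s\}$.

The cases of $s'$ and $b_j$ are symmetric.

Finally, $f_E(2,2\zeta^j,0,0)$ equals $2$ if $j\in E$, and is less than $2$ otherwise. If every $f_E$ had a network with at most $R$ units, then the architecture with $R$ units and all skip connections would shatter these $N$ points. It has $W=O(R^2)$ parameters, so its VC dimension is $O(WR)=O(R^3)$ (Bartlett et al., 2019). Hence some $f_E$ requires $\Omega(N^{1/3})$ units. ∎
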